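# How Many Steps Does Variational Boosting Need? A Covering Law for Regular and Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a mixture of $k$ Gaussians can approximate the posterior from $n$ observations in a real analytic model, without assuming identifiability or asymptotic normality. Uniformly in $k$ and up to an $O_p(1)$ term, the smallest Kullback–Leibler divergence is minus the logarithm of the largest fraction of $\{\theta: KL(\theta_0\|\theta)\le 1/n\}$ that $k$ ellipsoids can fill from inside. No log-concave components do better, and greedy boosting attains this value at every step. We deduce a piecewise linear trade-off between the divergence and $\log k$, and find the thresholds at which the divergence becomes bounded and tends to zero. For small bandwidth mixtures, boundedness takes exactly order $n^{d/2-\lambda}(\log n)^{m-1}$ steps, where $\lambda$ is the real log canonical threshold and $m$ its multiplicity. For reduced rank regression we compute the whole trade-off. The main tool is a Kakeya-type bound on the overlap of a subanalytic family of Gaussians.

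## 1 INTRODUCTION

Variational inference replaces a posterior by the nearest member of a tractable family, usually in Kullback–Leibler divergence (Blei et al., 2017). Variational boosting enlarges the family by adding one mixture component at a time (Guo et al., 2016; Miller et al., 2017). Its promise is that more computation buys more accuracy, and the basic question is how much computation a given posterior demands.

Most existing theory treats the target as fixed. Locatello et al. (2018) obtain rates through the Frank–Wolfe algorithm under a curvature condition, which Campbell and Li (2019) avoid by moving to the Hellinger metric. Huix et al. (2024) adapt the argument of Li and Barron (1999) to targets that are themselves Gaussian mixtures. The constants in these bounds depend on the target, and hence on the sample size. In the other direction, Jaakkola and Jordan (1998) observed that $k$ components improve on one by at most $\log k$.

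Guha, Bhattacharya and Pati (2020) posed the statistical question: how must the number of iterations grow with $n$ for the divergence to stay bounded in probability? They introduced Gaussian mixtures of bandwidth $n^{-1/2}$, and gave $\exp(n^{1/2})$ as a sufficient number of Frank–Wolfe iterations. They aimed to include non-Gaussian posteriors, but their conditions require an identifiable parameter and a divergence that grows quadratically around it. Nguyen et al. (2026) show that a bounded divergence transfers posterior consistency to the approximation, and verify boundedness for posteriors that have a limit after rescaling around a point.

The standard sources of non-Gaussian posteriors are singular models, such as neural networks, factor models and latent class models (Watanabe, 2009). Their variational theory includes mean-field computations in particular models (Nakajima and Watanabe, 2007), and families built in coordinates that resolve the singularities (Bhattacharya, Pati and Plummer, 2020; Wei and Lau, 2023). We know of no earlier result that determines the effect of a growing number of components in such models.

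We answer the question for analytic models on a compact convex parameter set. Theorem 1 gives the best divergence for every pair $(n,k)$, up to a bounded term. Theorem 2 describes the resulting trade-off. Theorem 3 gives the necessary and sufficient growth of $k$ for a bounded divergence, and the critical exponent for a vanishing one. Theorems 4 and 5 give explicit answers for small bandwidth mixtures and for reduced rank regression.

## 2 BACKGROUND AND TARGET

Let $X_1,\dots,X_n$ be independent with density $f(x;\theta_0)$, where $\theta_0\in\Theta\subset\mathbb R^d$. Put
$$\ell(x,\theta)=\log\frac{f(x;\theta)}{f(x;\theta_0)},\quad L_n(\theta)=\sum_{i=1}^n\ell(X_i,\theta),\quad K(\theta)=-\mathbb E\,\ell(X_1,\theta),\quad \mu_2(\theta)=\mathbb E\,\ell(X_1,\theta)^2 .$$
A prior density $\pi$ gives the posterior $\pi_n\propto e^{L_n}\pi$. For a family $\Gamma$ of densities, let $\mathcal Q_k$ be the mixtures of at most $k$ of its members. Our targets are
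$$m^*_{n,k}=\inf_{q\in\mathcal Q_k}KL(q\|\pi_n)$$
and the divergence of the $k$-th boosting iterate $\psi_n^{(k)}\in\mathcal Q_k$.

Write $|\cdot|$ for Lebesgue measure, and set
$$\Theta_t=\{\theta\in\Theta:K(\theta)\le t\},\qquad V(t)=|\Theta_t| .$$
Under the assumptions below,
$$V(1/n)\asymp n^{-\lambda}(\log n)^{m-1},\qquad n\ge2. \tag{1}$$
The rational number $\lambda\le d/2$ is the real log canonical threshold, and the integer $m\geq1$ is its multiplicity (Watanabe, 2009). Regular models have $\lambda=d/2$ and $m=1$.

Constants, including those in $\lesssim$ and $\asymp$, may depend on the model, the prior and the component family. They never depend on $n$ or $k$.

## 3 STATISTICAL PROPERTIES OF THE BEST FINITE MIXTURE

### 3.1 Components and cells

Fix a nonempty semialgebraic set $\mathcal S$ of positive definite matrices, closed under multiplication by positive scalars. Examples are the isotropic, diagonal, diagonal plus low rank, and full covariance families. For $\mu\in\Theta$ and $\Sigma\in\mathcal S$, let $\rho(\theta)^2=(\theta-\mu)^T\Sigma^{-1}(\theta-\mu)$ and
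$$\phi_{\mu,\Sigma}\propto e^{-\rho^2/2}\,1_\Theta,\qquad E(\mu,\Sigma)=\{\theta\in\Theta:\rho(\theta)\le1\}.$$
The family $\Gamma$ consists of the $\phi_{\mu,\Sigma}$, which are Gaussians conditioned on the support of the prior. We call $E(\mu,\Sigma)$ a *cell*, and define
$$V_k(t)=\sup\big\{|E_1\cup\dots\cup E_k| : E_1,\dots,E_k\text{ are cells contained in }\Theta_t\big\}.$$

### 3.2 The covering law

The following assumptions are in force throughout.

*Assumption 1:* $\Theta$ is compact, convex and semialgebraic, with nonempty interior. The prior is continuous and positive on $\Theta$.

*Assumption 2:* Almost surely, $\ell(X_1,\cdot)$ extends holomorphically to a fixed bounded open set $\Omega\subset\mathbb C^d$ containing $\Theta$, and $\mathbb E\sup_\Omega|\ell(X_1,\cdot)|^2<\infty$.

*Assumption 3:* $K$ is not identically zero, and $\mu_2\asymp K$ on $\Theta$.

**Theorem 1:** *There are random variables $R_n$ with $\sup_n\mathbb ER_n<\infty$ such that, simultaneously for all $k\ge1$,*
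$$\Big|\,m^*_{n,k}-\log\frac{V(1/n)}{V_k(1/n)}\,\Big|\le R_n. \tag{2}$$
*If $\mathcal S$ is the full covariance family, (2) remains true when $\Gamma$ is enlarged to all log-concave densities on $\Theta$.*

*Remark 1:* The assumptions cover Gaussian regression with linear or tanh networks and bounded inputs, factor models with variances bounded below, and models on finite sample spaces with positive analytic probabilities. The set $\{K=0\}$ may be singular, have positive dimension, and meet the boundary of $\Theta$.

**Theorem 2:** *There is a continuous function $D:[0,\infty)\to[0,\infty)$ such that, uniformly in $k$,*
$$m^*_{n,k}=D\Big(\frac{\log k}{\log n}\Big)\log n+O_p(\log\log n).$$
*It has finitely many linear pieces, with rational coefficients and slopes in $[-1,0]$, and it vanishes for large arguments.*

*Remark 2:* With $n^\gamma$ components, the optimal evidence lower bound therefore penalizes the model by $(\lambda+D(\gamma))\log n$ to first order. The exact evidence has penalty $\lambda\log n$. Equation (16) expresses $D$ through finitely many linear programs.

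### 3.3 Sketch of proof of Theorems 1 and 2

Up to bounded terms, the problem is to maximize the entropy of a mixture subject to $\int Kq\lesssim1/n$. The difficulty is that a large union of cells need not give a mixture with large entropy. Long thin cells can put much of their mass on a small common set, as in the Kakeya problem.

We attach a large cell to each point $\theta$ by a subanalytic rule, and dominate its component by the law of $\theta+A(\theta)Z$, with $Z$ Gaussian. For fixed $z$, the map $\theta\mapsto\theta+A(\theta)z$ has bounded multiplicity. Its Jacobian is a polynomial in $z$ equal to $1$ at $z=0$, so it is rarely small. These two facts bound the overlap. Combining them in this way is an idea from the proof of the polynomial Wolff axioms by Katz and Rogers (2018).

We then resolve the singularities of the local cell volume, as a function of $(\theta,t)$. This gives $V_k(2t)\lesssim V_k(t)$ uniformly in $k$, which absorbs both the tails of the components and the randomness of the likelihood. It also gives Theorem 2.

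## 4 CONVERGENCE ANALYSIS OF BOOSTING

### 4.1 The algorithm

We use the greedy step of Miller et al. (2017), with weights fixed in advance. It does not require the normalizing constant of $\pi_n$.

> **Algorithm 1** (tolerance $\eta_n\in[0,1]$). For $k=1,2,\dots$:
> 1. Choose $\phi^{(k)}\in\Gamma$ minimizing $KL\big((1-\frac1k)\psi_n^{(k-1)}+\frac1k\phi\,\big\|\,\pi_n\big)$ over $\phi$, to within $\eta_n/k$.
> 2. Set $\psi_n^{(k)}=(1-\frac1k)\psi_n^{(k-1)}+\frac1k\phi^{(k)}$.

**Lemma 1:** *For all $k,l\ge1$,*
$$KL(\psi_n^{(k)}\|\pi_n)\le m^*_{n,l}+\frac1k\log\binom{k+l-1}{k}+\eta_n .$$

With $l=k$ the middle term is at most $\log4$. The expansions in Theorems 1 and 2 therefore also hold for $KL(\psi_n^{(k)}\|\pi_n)$.

### 4.2 The required number of iterations

**Theorem 3:** *(a) There is a rational $\kappa\in[0,d/2-\lambda]$ for which one of the following holds.*

- *(i) $KL(\psi_n^{(k_n)}\|\pi_n)=O_p(1)$ if and only if $k_n\gtrsim n^\kappa(\log n)^{m-1}$.*
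- *(ii) $KL(\psi_n^{(k_n)}\|\pi_n)=O_p(1)$ if and only if $\liminf_n\log k_n/\log n>\kappa$.*

*If $m=1$, then (i) holds and $\kappa$ is the first zero of $D$.*

*(b) For full covariances there is a rational $\bar\kappa\in[\kappa,d/2-\lambda]$ with the following properties. If $k_n/(n^{\bar\kappa}(\log n)^{m-1})\to\infty$ and $\eta_n\to0$, then $KL(\psi_n^{(k_n)}\|\pi_n)\to0$ in probability. If $\limsup_n\log k_n/\log n<\bar\kappa$, then $1/m^*_{n,k_n}=O_p(1)$.*

*Remark 3:* Polynomially many steps thus always suffice. The lower bounds concern $m^*_{n,k}$, so they apply to every method that adds one component per step, including Frank–Wolfe and its fully corrective variants.

For the family of Guha et al. (2020), the answer depends only on $d$, $\lambda$ and $m$.

**Theorem 4:** *Let $\sigma_n\asymp n^{-1/2}$ and $c_0\ge1$, and replace $\Gamma$ by $\{\phi_{\mu,\sigma^2I}:\mu\in\Theta,\ \sigma_n\le\sigma\le c_0^{1/2}\sigma_n\}$. Then, uniformly in $k$, both $m^*_{n,k}$ and $KL(\psi_n^{(k)}\|\pi_n)$ equal*
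$$\log_+\frac{n^{d/2-\lambda}(\log n)^{m-1}}{k}+O_p(1).$$

### 4.3 Two explicit computations

Both results in this subsection use full covariances.

**Corollary 1:** *Suppose $\{K=0\}$ is a compact smooth $p$-dimensional submanifold of a sphere, lying in the interior of $\Theta$, and $K$ is comparable to the squared distance from it. Then $m^*_{n,k}=\log_+(n^{p/4}/k)+O_p(1)$ uniformly in $k$, and $\kappa=\bar\kappa=p/4$.*

*Remark 4:* Orbits of orthogonal group actions lie on spheres. An $r$-factor model whose only degeneracy is rotation of the loadings has $p=r(r-1)/2$, and so needs order $n^{r(r-1)/8}$ components.

Reduced rank regression is the model $y\mid x\sim \mathrm N(BAx,I_N)$, with $A\in\mathbb R^{H\times M}$ and $B\in\mathbb R^{N\times H}$. Let $x$ have finite fourth moments and a nonsingular second moment matrix. Let the true coefficient matrix $C_0$ have rank $r$, and let the interior of $\Theta$ contain a factorization $C_0=B_0A_0$ with both factors of rank $r$. We take $M\le N$; otherwise interchange $M$ and $N$ in the formulas.

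**Theorem 5:** *Put $j^*=\min\{M-r,\ \max(0,\lfloor(H-r+M-N)/2\rfloor)\}$, and for $j=0,\dots,j^*$,*
$$\gamma_j=\frac{r^2}4+\frac{r(H-r)+j(H-r-j)}2,\qquad \lambda_j=\frac{r(M+N-r)+j(N-r)+(H-r-j)(M-r-j)}2 .$$
*Then $\lambda+D(\gamma)$ equals $\lambda_0+\gamma_0-\gamma$ on $[0,\gamma_0]$, interpolates linearly between the points $(\gamma_j,\lambda_j)$, and equals $\lambda=\lambda_{j^*}$ for $\gamma\ge\gamma_{j^*}$.*

*Remark 5:* The value $\lambda_{j^*}$ is the threshold found by Aoyagi and Watanabe (2005), who also show that $m=1$ when $M+N+H+r$ is even. In that case order $n^{\gamma_{j^*}}$ steps are necessary and sufficient for boundedness. For $M=N=H=10$ and $r=2$ this is $n^{17}$, against $n^{58}$ for small bandwidth components.

## 5 CONCLUDING REMARKS

The cost of variational boosting is governed by how efficiently ellipsoids fill a Kullback–Leibler neighborhood. It is always polynomial in $n$, but curvature and singularities can make the exponent large. Neither a better optimizer nor other log-concave components can lower the full covariance exponent.

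Our results hold in fixed dimension, for components conditioned on a compact parameter set. They count boosting steps, and do not bound the cost of the nonconvex problem inside a step. The upper bounds are for Algorithm 1, and we do not claim them for the linearized Frank–Wolfe step.

## 6 SUPPLEMENTARY MATERIALS (APPENDIX)

Write $\triangle=\{\zeta\in[0,1]^d:\sum\zeta_i\le1\}$ and $\mathrm{ent}(q)=-\int q\log q$. The positive constants $c$ and $C$ may change from line to line.

### REVISITING SUBANALYTIC SETS

We call a set or map *definable* if it is globally subanalytic, and use these facts (van den Dries and Miller, 1996).

- Semialgebraic sets and $K|_\Theta$ are definable. So is anything built from definable objects by finitely many logical operations and real quantifiers.
- A definable family of nonempty sets has a definable selection. The members of a definable family have boundedly many connected components.
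- A definable set is a finite union of $C^1$ manifolds, on each of which a given definable map can be taken to be $C^1$. Taking the closure adds a set of smaller dimension.

Consider a definable family of $C^1$ maps $\Phi$ from $l$-dimensional manifolds to $\mathbb R^l$. A point with nonzero Jacobian is isolated in its fiber, so each fiber contains boundedly many such points. The area formula then gives, uniformly over the family,
$$\int|\mathrm{Jac}\,\Phi|\lesssim|\mathrm{image}\ \Phi| . \tag{3}$$

We also use two theorems of Hironaka. *Uniformization:* a compact subanalytic set is the analytic image of a compact analytic manifold of the same dimension (Bierstone and Milman, 1988, Theorem 0.1). *Simultaneous resolution:* for finitely many nonzero real analytic functions there is, locally, a proper analytic map, invertible off null sets, after which these functions and the Jacobian of the map are monomials times nonvanishing functions in local coordinates (Watanabe, 2009, Chapter 2).

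### AUXILIARY RESULTS

#### Analytic estimates

**Lemma 2:** *Let $\mathbb H$ be the Hilbert space of square integrable holomorphic functions on a bounded open subset of $\mathbb C^l$. Let $Q$ be a compact subset of that set, and let $w:Q\to[0,\infty)$. The subspace*
$$\mathbb H_w=\{F\in\mathbb H:\ |F|\le C_Fw\text{ on }Q\text{ for some }C_F<\infty\}$$
*is closed, and one can take $C_F\lesssim\|F\|$.*

*Proof.* Fix a point of $Q$. The ring of holomorphic germs there is Noetherian, so the ideal $\mathcal I$ generated by $\mathbb H_w$ is generated by finitely many members of $\mathbb H_w$. Krull's theorem gives $\mathcal I=\bigcap_j(\mathcal I+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. Thus $\mathcal I$ is closed under convergence of Taylor coefficients.

Any $F$ in the closure of $\mathbb H_w$ therefore has its germ in $\mathcal I$, and is bounded by a multiple of $w$ near the point. Compactness of $Q$ gives $F\in\mathbb H_w$. The last claim is the uniform boundedness principle for the functionals $F\mapsto F(\theta)/w(\theta)$ with $w(\theta)>0$. ∎

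In the next lemma, (a) is a version of Watanabe's bound on the likelihood process, and (c) is a Remez inequality of the kind proved by Brudnyi (1999). Using Noetherianity for such inequalities follows Françoise and Yomdin (1997).

**Lemma 3:** *There are $c,\nu>0$ and random variables $\xi_n$, with $\sup_n\mathbb E\xi_n^2<\infty$, such that:*

*(a) $\frac12nK-\xi_n^2\le-L_n\le\frac32nK+\xi_n^2$ on $\Theta$.*

*(b) If $A$ is a $d\times d$ matrix with $\theta+A\triangle\subset\Theta_t$, and $\|\zeta\|\le c$, then*
$$|K(\theta+A\zeta)-K(\theta)|\lesssim t\|\zeta\|,\qquad |L_n(\theta+A\zeta)-L_n(\theta)|\lesssim(nt+\xi_n^2)\|\zeta\| .$$

*(c) If a measurable set $I'$ occupies a fraction $u>0$ of a segment $I\subset\Theta$, then $\sup_IK\lesssim u^{-\nu}\sup_{I'}K$. For every convex body $E\subset\Theta$, $\sup_EK\lesssim|E|^{-1}\int_EK$.*

*(d) $K(\theta')\lesssim K(\theta)+\|\theta-\theta'\|^2$ on $\Theta$.*

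*Proof.* (a) Apply Lemma 2 on $\Omega$ with $Q=\Theta$ and $w=\sqrt K$. For square integrable $u(X_1)$, the function $\mathbb E[u(X_1)\ell(X_1,\cdot)]$ lies in $\mathbb H_w$, by Cauchy–Schwarz and Assumption 3. So for each $F\perp\mathbb H_w$ we have $\langle\ell(X_1,\cdot),F\rangle=0$ almost surely. By separability, $\ell(X_1,\cdot)\in\mathbb H_w$ almost surely.

Hence $G_n=n^{-1/2}(L_n+nK)\in\mathbb H_w$, and $\mathbb E\|G_n\|^2\le\mathbb E\|\ell(X_1,\cdot)\|^2$. With $\xi_n=C\|G_n\|$ we get $|L_n+nK|\le\xi_n\sqrt{nK}$, which implies (a).

(b) For $F\in\mathbb H$, put $F^\zeta(\theta,y_1,\dots,y_d)=F(\theta+\sum\zeta_i(y_i-\theta))$. Let $O$ be a small connected complex neighborhood of $\triangle$. For $\zeta\in O$, the function $F^\zeta$ is holomorphic on a fixed neighborhood of $\Theta^{d+1}$, has norm $\lesssim\|F\|$ there, and depends holomorphically on $\zeta$.

Let $w$ now be the maximum of $K$ on the simplex with vertices $\theta,y_1,\dots,y_d$. For $\zeta\in\triangle$ we have $K^\zeta\in\mathbb H_w$ and $G_n^\zeta\in\mathbb H_{\sqrt w}$. These subspaces are closed, so analytic continuation extends both memberships to all $\zeta\in O$. By Lemma 2,
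$$|K^\zeta|\lesssim w,\qquad|G_n^\zeta|\lesssim\xi_n\sqrt w\qquad(\zeta\in O). \tag{4}$$
Cauchy's estimate at $\zeta=0$ gives (b).

(c) Take all $y_i$ equal in (4). Parametrize each segment by $[0,1]$, and normalize the restriction of $K$, if nonzero, to have maximum one. These functions are uniformly bounded on a complex neighborhood of $[0,1]$. By the theorems of Montel and Hurwitz, each is at least $c\prod_i|\tau-\tau_i|$ on $[0,1]$, for a bounded number, at most $\nu$, of complex points $\tau_i$. So it is at most $\epsilon$ only on a set of length $\lesssim\epsilon^{1/\nu}$. This is the first claim.

For the second, use polar coordinates at a maximizer of $K$ on $E$. They show that $\{K\le\epsilon\sup_EK\}$ occupies a fraction $\lesssim\epsilon^{1/\nu}$ of $E$.

(d) By Assumption 2, $\sqrt{\mu_2}$ is Lipschitz on $\Theta$. Now use Assumption 3. ∎

#### Cells and their local volume

For a cell $E=E(\mu,\Sigma)$, the dilates $E^{(r)}=E(\mu,r^2\Sigma)$ are cells. For $r\ge1$, convexity gives $E^{(r)}\subset\mu+r(E-\mu)$. With Lemma 3(c), this yields
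$$|E^{(r)}|\le r^d|E|,\qquad\sup_{E^{(r)}}K\lesssim r^\nu\sup_EK. \tag{5}$$
So $\phi=\phi_{\mu,\Sigma}$ satisfies $\phi\asymp e^{-\rho^2/2}/|E|$ on $\Theta$. Every moment of $\rho$ under $\phi$ is bounded, and $\int K\phi\lesssim\sup_EK$. In particular,
$$\phi\gtrsim1_E/|E|,\qquad\int\rho^2\phi\lesssim1. \tag{6}$$
Any log-concave density also satisfies (6), with $\mu$ its mean and $81\Sigma$ its covariance. Indeed, an isotropic log-concave density is bounded below on the ball of radius $1/9$ by a constant depending only on $d$ (Lovász and Vempala, 2007, Theorem 5.14).

Let $v(\theta,t)$ be the supremum of $|\det A|$ over matrices $A$ such that $\theta+A\triangle$ lies in a cell contained in $\Theta_t$, and zero if there is no such $A$. This function is definable, nondecreasing in $t$, at most $d!\,V(t)$, and positive when $K(\theta)<t$. Put
$$S(t,s)=\{\theta:v(\theta,t)>s\},\qquad W_k(t)=\sup_{s>0}\min\{ks,\ |S(t,s)|\}.$$

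Suppose $\theta$ lies in a cell $E$, and $A$ maximizes $|\det A|$ subject to $\theta+A\triangle\subset E$. Cramer's rule gives
$$E\subset\theta+A[-1,1]^d,\qquad |\det A|/d!\le|E|\le2^d|\det A| . \tag{7}$$
Apply this to $E(\theta,t\Sigma)$ for a fixed $\Sigma\in\mathcal S$. By Lemma 3(d),
$$v(\theta,Ct)\gtrsim t^{d/2}\qquad(\theta\in\Theta_t,\ t\le1). \tag{8}$$

#### Monomial form

Let $\mathcal X=\{(\theta,t):\theta\in\Theta,\ K(\theta)<t<1\}$. We use exponential random variables to describe monomial integrals, as Bhattacharya, Pati and Plummer (2020) do.

**Lemma 4:** *There are finitely many charts with the following properties. Each has integer vectors $a,b\ge0$ and $h\ge1$ in $\mathbb R^{d+1}$, and a map $x\mapsto(\theta(x),t(x))$. If the $x_i$ are independent exponentials with rates $h_i$, then almost surely $(\theta(x),t(x))\in\mathcal X$ and*
$$-\log t(x)=a\cdot x+O(1),\qquad-\log v(\theta(x),t(x))=b\cdot x+O(1),$$
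*with deterministic bounds on the errors. Moreover, for measurable $\mathcal Y\subset\mathcal X$,*
$$|\mathcal Y|\asymp\sum_{\rm charts}P\{(\theta(x),t(x))\in\mathcal Y\}.$$

*Proof.* Uniformize the closure of the graph of $v|_{\mathcal X}$. Then $\theta,t,v$ are analytic functions on a compact manifold of dimension $d+1$. Discard the connected components on which the Jacobian of $(\theta,t)$ vanishes identically, since their images under $(\theta,t)$ are null. On the others, almost every point maps into the graph itself, because the closure adds a set of dimension at most $d$.

Resolve $t$, $v$ and this Jacobian simultaneously. By compactness, finitely many cubes $[0,1]^{d+1}$ suffice, and on each
$$t\asymp u^a,\qquad v\asymp u^b,\qquad|\mathrm{Jac}(\theta,t)|\asymp u^{h-\mathbf 1}.$$
Their images cover $\mathcal X$ up to a null set, with bounded multiplicity. Apply the area formula and put $x_i=-\log u_i$. ∎

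Define $I(T,Y)=\sum_{\rm charts}P(a\cdot x\ge T,\ b\cdot x\le Y)$. By monotonicity in $t$, the quantity $t|S(t,s)|$ lies between $\int_0^t|S(t',s)|\,dt'$ and $\int_0^{2t}|S(t',s)|\,dt'$. So for large $T$,
$$e^TI(T+C,Y-C)\lesssim|S(e^{-T},e^{-Y})|\lesssim e^TI(T-C,Y+C). \tag{9}$$
With $Y=\infty$, the same bounds hold for $V(e^{-T})$. Charts with $a=0$ contribute nothing for large $T$, and we discard them.

Translating an event for $x$ by a fixed positive multiple of $\mathbf 1$ multiplies its probability by a constant. Hence (9) gives $|S(t/2,cs)|\gtrsim|S(t,s)|$ for small $t$ and all $s\geq0$. Therefore
$$W_k(2t)\lesssim W_k(t),\qquad V(2t)\lesssim V(t)\qquad(t>0,\ k\ge1). \tag{10}$$
For $t$ bounded away from zero these inequalities are immediate.

In a given chart, let $\lambda'+1=\min_ih_i/a_i$, and let $J$ be the set of minimizing indices. Then $G=\sum_{i\in J}a_ix_i$ is Gamma distributed with shape $|J|$ and rate $\lambda'+1$. The vector $\omega=(a_ix_i/G)_{i\in J}$ is uniform on the probability simplex, and independent of $G$ and of the other $x_i$.

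For $T\ge1$ and $u\ge0$ we have $P(G\ge T-u)\lesssim T^{|J|-1}e^{-(\lambda'+1)(T-u)}$. Also $h_i>(\lambda'+1)a_i$ for $i\notin J$. Integrating over these coordinates gives
$$P(a\cdot x\ge T)\asymp T^{|J|-1}e^{-(\lambda'+1)T}.$$
The same estimates show that $(x_i)_{i\notin J}$ and $G-T$ are tight conditionally on $a\cdot x\ge T$. Under this conditioning $\omega$ remains uniform, and
$$b\cdot x=T\sum_{i\in J}\beta_i\omega_i+O_p(1),\qquad\beta_i=b_i/a_i. \tag{11}$$

This recovers (1): $\lambda$ is the least $\lambda'$, and $m$ is the largest $|J|$ among charts attaining it. Call a chart *essential* if $(\lambda',|J|)=(\lambda,m)$. The other charts contribute $o(V(e^{-T}))$ to (9).

#### The overlap bound

Fix $S=S(t,s)$ with $|S|>0$. For $\theta\in S$, select a cell $E_\theta\subset\Theta_t$ containing $\theta$, and a maximizing matrix $A(\theta)$ as in (7) with $|\det A(\theta)|>s$. Make the selection definably in $(\theta,t,s)$. Put $\Phi_\zeta(\theta)=\theta+A(\theta)\zeta$ and $\alpha=1/(2d)$.

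**Lemma 5:** *The following hold uniformly in $t$ and $s$.*

*(a) Let $\theta$ be uniform on $S$, and let $Z\sim \mathrm N(0,I)$ be independent of it. Uniformly in $\sigma>0$, the density $g$ of $\Phi_{\sigma Z}(\theta)$ satisfies $\int g\,(|S|g)^\alpha\lesssim1$.*

*(b) Lebesgue measure on $S$ differs from its image under $\Phi_\zeta$ by $\lesssim\|\zeta\|^{1/2}V(t)$ in total variation.*

*Proof.* Let $S^\circ$ be the set of interior points of $S$ near which $A$ is $C^1$. It has full measure in $S$. On it, the Jacobian $P_\theta(\zeta)=\det\nabla_\theta\Phi_\zeta(\theta)$ is a polynomial in $\zeta$ of degree at most $d$, with $P_\theta(0)=1$.

(a) For polynomials $Q$ of degree at most $d$, the inequality of Carbery and Wright (2001) states that $|Q(Z)|\le\epsilon(\mathbb EQ(Z)^2)^{1/2}$ has probability $\lesssim\epsilon^{1/d}$. Equivalence of norms gives $\mathbb EQ(Z)^2\gtrsim Q(0)^2$. Hence $\mathbb E_Z|P_\theta(\sigma Z)|^{-\alpha}\lesssim1$.

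For almost every $\zeta$, the variable $\Phi_\zeta(\theta)$ has density $g_\zeta(y)=|S|^{-1}\sum|P_\theta(\zeta)|^{-1}$. The sum runs over the boundedly many preimages of $y$ with nonzero Jacobian. Therefore
$$\int g_\zeta(|S|g_\zeta)^\alpha\lesssim\frac1{|S|}\int_S|P_\theta(\zeta)|^{-\alpha}\,d\theta .$$
Since $g=\mathbb Eg_{\sigma Z}$, Jensen's inequality proves (a).

(b) We may assume that $\delta=\|\zeta\|$ is small and positive. For $z\in\triangle$, the map $\Phi_z$ takes $S$ into $\Theta_t$. So (3) gives $\int_S\int_\triangle|P_\theta(z)|\,dz\,d\theta\lesssim V(t)$. By equivalence of norms, the coefficients of $P_\theta$ are at most $\delta^{-1/2}$ in absolute value outside a set of measure $\lesssim\delta^{1/2}V(t)$.

Let $S'$ be the set of points where this coefficient bound holds and whose distance from the complement of $S^\circ$ is at least $\epsilon$. These sets are compact and form a definable family. For small enough $\epsilon$, $|S\setminus S'|\lesssim\delta^{1/2}V(t)$. On $S'$ we have $P_\theta(\tau\zeta)=1+O(\delta^{1/2})$ for $\tau\in[0,1]$.

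Let $\mathcal B=\{\Phi_{\tau\zeta}(\theta):\theta\in\partial S',\ \tau\in[0,1]\}$ be the region swept by the boundary. For $y\notin\mathcal B$, compactness and the implicit function theorem show that the number of preimages of $y$ in $S'$ under $\Phi_{\tau\zeta}$ is constant in $\tau$. So off $\mathcal B$, the image of Lebesgue measure on $S'$ has density $1_{S'}(1+O(\delta^{1/2}))$. Total mass is preserved, so it remains to show $|\mathcal B|\lesssim\delta V(t)$.

Only the part of $\partial S'$ that is a $C^1$ hypersurface sweeps positive volume. Take an orthonormal tangent basis $e_1,\dots,e_{d-1}$ at such a point $\theta$, and put
$$Q_\theta(z)=\det\big(A(\theta)z,\ \nabla\Phi_z(\theta)e_1,\dots,\nabla\Phi_z(\theta)e_{d-1}\big).$$
This polynomial has degree at most $d$ and vanishes at zero. The Jacobian of $(\theta,\tau)\mapsto\Phi_{\tau z}(\theta)$ is $|Q_\theta(\tau z)|/\tau$.

The expression $\|Q\|=\int_\triangle\int_0^1|Q(\tau z)|\,\tau^{-1}d\tau\,dz$ is a norm on such polynomials, and (3) gives $\int_{\partial S'}\|Q_\theta\|\lesssim V(t)$. Since $|Q_\theta(\tau\zeta)|/\tau\lesssim\delta\|Q_\theta\|$, the area formula gives $|\mathcal B|\lesssim\delta V(t)$. ∎

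### PROOF OF THEOREM 1

**Step 1: a continuous mixture.** Take $S=S(t,s)$ as above. Let $\phi_\theta$ be the component belonging to $E_\theta$, and put $p=|S|^{-1}\int_S\phi_\theta\,d\theta$.

If $y=\theta+A(\theta)z\in\Theta$, then $\mu+(y-\mu)/\max(1,\rho(y))$ lies in $E_\theta$. By (7), $\|z\|_\infty\le3+2\rho(y)$. Hence
$$\phi_\theta(y)\lesssim|\det A(\theta)|^{-1}e^{-\|z\|^2/(16d)} .$$
So $p\lesssim g$, where $g$ is the density in Lemma 5(a) with $\sigma^2=8d$. We conclude that
$$\phi_\theta\lesssim1/s,\qquad\int K\phi_\theta\lesssim t,\qquad\int p\,(|S|p)^\alpha\lesssim1. \tag{12}$$

**Step 2: $V_k\asymp W_k$.** By (7), a cell in $\Theta_t$ of volume greater than $2^ds$ lies in $S(t,s)$. So $V_k(t)\le|S(t,s)|+2^dks$. For $s=2W_k(t)/k$, the definition of $W_k$ forces $|S(t,s)|\le W_k(t)$. Thus $V_k\lesssim W_k$.

Conversely, (12) and Hölder's inequality give $\int_Up\lesssim(|U|/|S|)^{\alpha/(1+\alpha)}$ for every measurable $U$. If $|U|\le c|S|$, then by (6) the average over $\theta$ of $|E_\theta\cap U|/|E_\theta|$ is at most $1/2$. Some cell therefore adds at least $s/(2\,d!)$ to the volume of $U$. Choosing cells one at a time gives $V_k(t)\gtrsim\min(ks,|S|)$.

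So $V_k\asymp W_k$, and (10) holds for $V_k$.

**Step 3: a finite mixture with large entropy.** We use random selection, as in the soft covering argument of Wyner (1975). Let $q$ be the average of $k$ independent, identically distributed random densities $\phi_1,\dots,\phi_k$, with mean $p$ and all bounded by $B$. Symmetry and Jensen's inequality, conditionally on $\phi_1$, give
$$\mathbb E\int q\log q=\mathbb E\int\phi_1\log q\le\int p\log(p+B/k). \tag{13}$$
By (12), the right side is at most $-\log\min(ks,|S|)+C$. Optimizing over $s$, we obtain $q\in\mathcal Q_k$ with $\int Kq\lesssim t$ and $\mathrm{ent}(q)\ge\log V_k(t)-C$.

**Step 4: an upper bound on entropy.** Let $q=\sum_{j\le k}w_j\phi_j$, where each $\phi_j$ satisfies (6) with a cell $E_j$ and distance $\rho_j$. This includes the log-concave case. By Lemma 3(c), $\sup_{E_j}K\lesssim\int K\phi_j$.

For $i\geq0$, let $U_i$ be the union of all dilates of $E_1,\dots,E_k$ contained in $\Theta_{2^it}$. Dilates of one cell are nested, so $|U_i|\le V_k(2^it)\le C^iV_k(t)$. Let $i(\theta)$ be the least $i$ with $\theta\in U_i$. By (5), for every $j$,
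$$i(\theta)\le C+\log_2\Big(1+t^{-1}\!\int K\phi_j\Big)+\nu\log_2(1+\rho_j(\theta)).$$
Integrate against $w_j\phi_j$, sum over $j$, and use concavity:
$$\int i(\theta)\,q(\theta)\,d\theta\le C+\log_2\Big(1+t^{-1}\!\int Kq\Big). \tag{14}$$
The function $F=\sum_i2^{-i-1}1_{U_i}/V_k(2^it)$ has integral at most one. Hence
$$\mathrm{ent}(q)\le-\int q\log F\le\log V_k(t)+C+C\log\Big(1+t^{-1}\!\int Kq\Big).$$

**Step 5: the posterior.** Take $t=1/n$. For $u\in\{\frac12,\frac32\}$, Steps 3 and 4 give
$$\inf_{q\in\mathcal Q_k}\Big\{un\int Kq-\mathrm{ent}(q)\Big\}=-\log V_k(1/n)+O(1).$$
By (10), $\int_\Theta e^{-unK}\asymp V(1/n)$. Insert Lemma 3(a) into
$$KL(q\|\pi_n)=-\int L_nq-\mathrm{ent}(q)-\int q\log\pi+\log\int e^{L_n}\pi. \tag{15}$$
This proves (2) with $R_n=C+2\xi_n^2$. ∎

### PROOF OF THEOREM 2

Define
$$\Lambda(\gamma)=\min_{\rm charts}\ \min_{x\ge0,\ a\cdot x\ge1}\ \max\{b\cdot x-\gamma,\ h\cdot x-1\},\qquad D=\Lambda-\lambda. \tag{16}$$
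Each inner problem is a linear program with rational data. So $\Lambda$ is continuous and piecewise linear, with rational coefficients and slopes in $[-1,0]$. Since $h\ge(\lambda+1)a$, we have $\Lambda\ge\lambda$, with equality for large $\gamma$.

Let $T=\log n$, $\gamma=\log k/T$ and $\Lambda=\Lambda(\gamma)$. By Theorem 1 and (1), it suffices to prove
$$e^{-T\Lambda}\lesssim W_k(1/n)\lesssim T^de^{-T\Lambda}.$$

Let $x^*$ be optimal in (16). The cube $Tx^*+C\mathbf 1+[0,1]^{d+1}$ has probability $\gtrsim e^{-Th\cdot x^*}$. Using it in (9), with $Y=Tb\cdot x^*+C'$ for a large constant $C'$, proves the lower bound.

For the upper bound, we need only consider $s=e^{-Y}$ with $ks\ge C'e^{-T\Lambda}$, where $C'$ is large. On the events defining $I(T-C,Y+C)$, the vector $x'=(x+C\mathbf 1)/T$ satisfies $a\cdot x'\ge1$ and $b\cdot x'-\gamma<\Lambda$. So $h\cdot x'\ge\Lambda+1$. Since $h\cdot x$ is Gamma with shape $d+1$ and rate one, (9) gives $|S(1/n,s)|\lesssim T^de^{-T\Lambda}$. ∎

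### PROOF OF LEMMA 1

As in Li and Barron (1999), we compare the greedy choice with a random component of a competitor $q=\sum_{i\le l}w_i\phi_i$.

At step $j$, write $\psi=\psi_n^{(j-1)}$ and $q_i=((j-1)\psi+\phi_i)/j$. Since $\int\psi\log(q_i/\psi)\le0$,
$$j\,KL(q_i\|\pi_n)\le(j-1)KL(\psi\|\pi_n)+\int\phi_i\log\frac q{\pi_n}+\int\phi_i\log\frac{q_i}q .$$
For $j=1$ the terms involving $\psi$ are absent. By Jensen's inequality and $w_i\phi_i\le q$,
$$\sum_iw_i\int\phi_i\log\frac{q_i}q\le\log\sum_i\int\frac{w_i\phi_iq_i}q\le\log\frac{j-1+l}j .$$
Therefore
$$j\,KL(\psi_n^{(j)}\|\pi_n)\le(j-1)KL(\psi_n^{(j-1)}\|\pi_n)+KL(q\|\pi_n)+\log\frac{j-1+l}j+\eta_n .$$
Sum over $j\le k$, divide by $k$, and take the infimum over $q$. ∎

### PROOF OF THEOREM 3

Let $\beta$ and $\bar\beta$ be the least and greatest $\beta_i$ in (11), over essential charts and $i\in J$. Put $\kappa=\beta-\lambda$ and $\bar\kappa=\bar\beta-\lambda$. In this proof, $V$ without an argument means $V(1/n)$.

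**Part (a).** By Theorem 1 and Lemma 1, the divergence is $O_p(1)$ exactly when there are $s_n$ with
$$k_ns_n\gtrsim V\qquad\text{and}\qquad|S(1/n,s_n)|\gtrsim V .$$
We read the second condition from (9) and (11).

Suppose some essential chart has $\beta_i=\beta$ for all $i\in J$. Then the condition holds for $s_n=cn^{-\beta}$, and it forces $s_n\lesssim n^{-\beta}$. With (1), this gives (i).

Otherwise $\sum_J\beta_i\omega_i>\beta$ almost surely in every essential chart, and its essential infimum is $\beta$ in at least one. The condition then holds for $s_n=n^{-\beta-\epsilon}$, for every $\epsilon>0$. It forces $s_n\le n^{-\beta-\epsilon}$ for some $\epsilon>0$ and all large $n$. This gives (ii).

A nonempty $S(1/n,s_n)$ requires $s_n\lesssim V$, so $\kappa\ge0$. By (8) and (10), $W_k(1/n)\gtrsim\min(kn^{-d/2},V)$, so $\kappa\le d/2-\lambda$.

If $m=1$, every chart with $\lambda'=\lambda$ is essential and has $J=\{i\}$, so (i) holds. In such a chart, the only feasible $x$ in (16) with $h\cdot x\le\lambda+1$ has $x_i=1/a_i$ and all other coordinates zero. So the first zero of $D$ is $\beta-\lambda$.

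**Part (b), sufficiency.** It is enough to argue on the event $\xi_n\le\xi$, for an arbitrary fixed $\xi$ on which constants may now depend. There,
$$e^{-3nK/2}\lesssim V\pi_n\lesssim e^{-nK/2}. \tag{17}$$
Choose integers $l_n=o(k_n)$ and numbers $s_n=o(n^{-\bar\beta})$ with $l_ns_n/V\to\infty$. With $l=l_n$, the middle term in Lemma 1 tends to zero. So it suffices to show $m^*_{n,l_n}\to0$.

Fix a small $\epsilon>0$. By (10) and (17), there is $R$ such that $\pi_n(\Theta_{t/2})\ge1-\epsilon$ for $t=R/n$. Constants may now also depend on $R$.

Put $S=S(t,s_n)$. On $(\Theta_{t/2}\setminus S)\times(t/2,t)$ we have $v\le s_n$. By Lemma 4 and (11), this product has volume $o(tV)$. Hence $\pi_n(S)\ge1-2\epsilon$ and $|S|\asymp V$ for large $n$.

Let $\pi^S$ be the posterior conditioned on $S$, so that $\pi^S\lesssim1_S/|S|$. For $\delta\in(0,1)$, let $\phi_\theta$ now be the law of $\Phi_{\delta Z}(\theta)$ conditioned on $\Theta$. It belongs to $\Gamma$. Put $p=\int\phi_\theta\,\pi^S(\theta)\,d\theta$.

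The conditioning event has probability at least $P(Z\in\triangle)$. So $\phi_\theta\lesssim1/(\delta^ds_n)$, and $p\lesssim g$ with $g$ as in Lemma 5(a). Applying Lemma 3(c) to segments from the barycenter of $\theta+A(\theta)\triangle$ gives
$$K(\Phi_{\delta z}(\theta))\lesssim t(1+\|z\|)^\nu\qquad\text{whenever }\Phi_{\delta z}(\theta)\in\Theta .$$
So every moment of $nK$ under $p$ is bounded. With (17) and Lemma 5(a), this gives
$$\int p\,\log_+^2(p/\pi_n)\lesssim1\qquad\text{uniformly in }\delta\text{ and }n. \tag{18}$$

Now fix $z$ and let $\delta\to0$. By Lemma 3(b) and uniform continuity of the prior, $\pi_n(\Phi_{\delta z}(\theta))/\pi_n(\theta)\to1$. The convergence is uniform in $n$ and in $\theta\in S$ with $\Phi_{\delta z}(\theta)\in\Theta$. Together with Lemma 5(b), this shows that the image of $\pi^S$ under $\Phi_{\delta z}$ tends to $\pi^S$ in total variation, uniformly in $n$.

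Average over $z$. The mass outside $\Theta$ tends to zero, so conditioning the components has a vanishing effect. Thus $\|p-\pi^S\|_1\to0$ uniformly in $n$.

The set $\{p>(1+\epsilon)\pi^S\}$ therefore has $p$-mass tending to zero. By (18), the integral of $p\log_+(p/\pi_n)$ over it also tends to zero. Off this set, $p/\pi_n\le(1+\epsilon)/(1-2\epsilon)$. So we can fix $\delta$ with $KL(p\|\pi_n)\le5\epsilon$ for all large $n$.

Finally, sample $l_n$ components and apply (13), with $\log(1+u)\le\sqrt u$:
$$m^*_{n,l_n}\le KL(p\|\pi_n)+C(\delta^ds_nl_n)^{-1/2}\int\sqrt p .$$
For a large fixed $j$, Cauchy–Schwarz and (10) give
$$\Big(\int\sqrt p\Big)^2\le\int(1+nK)^jp\ \int_\Theta(1+nK)^{-j}\lesssim V .$$
So the last term in the bound on $m^*_{n,l_n}$ tends to zero. Since $\epsilon$ was arbitrary, sufficiency follows.

**Part (b), necessity.** Fix $\epsilon>0$ and let $t=1/n$. By Lemma 4 and (11), the pairs $(\theta,t')\in\mathcal X$ with $t'\le t$ and $v(\theta,t')\le t^{\bar\beta-\epsilon}$ have volume at least $2c_1tV$, for some $c_1>0$ and all large $n$. Those with $t'\le K(\theta)+c_1t$ have volume at most $c_1tV$. So there is a set $\mathcal D\subset\Theta_t$ with $|\mathcal D|\ge c_1V$ on which $v(\theta,K(\theta)+c_1t)\le t^{\bar\beta-\epsilon}$.

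Suppose $\theta+A\triangle\subset\Theta_{Rt}$ with $A$ invertible. By Lemma 3(b), for a small $\delta=\delta(R)$ the cell $E(\theta,\delta^2AA^T)$ lies in $\Theta_{K(\theta)+c_1t}$. It contains $\theta+\delta A\triangle$. Hence, for every fixed $R$,
$$v(\theta,Rt)\le C_R\,t^{\bar\beta-\epsilon}\qquad(\theta\in\mathcal D). \tag{19}$$
Comparing with (8) gives $\bar\kappa\le d/2-\lambda$.

Now let $k_n\le n^{\bar\kappa-2\epsilon}$, and work on the event $\xi_n\le\xi$. Take $q\in\mathcal Q_{k_n}$ with $KL(q\|\pi_n)\le1$. The Gibbs variational inequality and (17) give
$$\frac n4\int Kq\le1+\log\int e^{nK/4}\pi_n\lesssim1 .$$
So the sets $U_i$ from the proof of Theorem 1 satisfy $q(U_i^c)\lesssim1/i$, by (14).

On the other hand, (7) and (19) bound the volume of every cell in $\Theta_{2^it}$ that meets $\mathcal D$. For fixed $i$ they give $|U_i\cap\mathcal D|=O(k_nt^{\bar\beta-\epsilon})=o(V)$. By (17), $\pi_n(U_i^c)\ge c$ for large $n$, with $c$ independent of $i$. Fixing a large $i$ and applying Pinsker's inequality bounds $KL(q\|\pi_n)$ below by a positive constant. ∎

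### PROOF OF THEOREM 4

By (6), each component has entropy at most $-\frac d2\log n+C$. A mixture of $k$ components has entropy at most $\log k$ more. The lower bound follows from (15), Lemma 3(a), (1) and nonnegativity of the divergence.

For the upper bound, take a maximal $n^{-1/2}$-separated subset of $\Theta_{1/n}$. It has $N_n\gtrsim n^{d/2}V(1/n)$ points. Let $q$ be the equally weighted mixture of components centered at $k'=\min(k,N_n)$ of them.

Each component is $\lesssim n^{d/2}e^{-cn\|\theta-\mu\|^2}$, so separation gives $q\lesssim n^{d/2}/k'$. Lemma 3(d) gives $n\int Kq\lesssim1$. Now (15) bounds $m^*_{n,k}$ as claimed. The proof of Lemma 1 applies to this family as well, and gives the statement for the iterates. ∎

### PROOF OF COROLLARY 1

Put $\varepsilon=\sqrt t$, so that $V(t)\asymp\varepsilon^{d-p}$. A convex subset of an $O(\varepsilon)$-neighborhood of a sphere has diameter $O(\sqrt\varepsilon)$. Every cell in $\Theta_t$ therefore has volume $\lesssim\varepsilon^{d-p/2}$.

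Conversely, take $\theta\in\Theta_t$ and its nearest point on the manifold. The ellipsoid centered at $\theta$, with semiaxes $\sqrt\varepsilon$ in the tangent directions and $\varepsilon$ in the normal ones, lies in $\Theta_{Ct}$. So $v(\theta,Ct)\gtrsim\varepsilon^{d-p/2}$.

By (10), $V_k(t)\asymp\min(k\varepsilon^{d-p/2},\varepsilon^{d-p})$. Theorem 1 gives the formula, and hence $\kappa=p/4$. Inequality (19) gives $\bar\kappa\le p/4$. ∎

### PROOF OF THEOREM 5

Here $K\asymp\|BA-C_0\|^2$, which is symmetric under transposition. Linear changes of coordinates preserve full covariance cells, so we may take $C_0$, $A_0$ and $B_0$ of the form $\mathrm{diag}(I_r,0)$. By (10), constant factors in $t$ do not matter. Write $\varepsilon=\sqrt t$, $M'=M-r$, $N'=N-r$ and $H'=H-r$.

**Step 1: normal form.** For $(A,B)\in\Theta_t$, let $A_1$ be the first $r$ columns of $A$ and $B_1$ the first $r$ rows of $B$. Then $B_1A_1=I+O(\varepsilon)$. Append an orthonormal basis of $\ker B_1$ to the columns of $A_1$, obtaining a matrix $G$. Both $G$ and $G^{-1}$ are bounded, and
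$$G^{-1}A=\begin{pmatrix}I&A_{12}\\0&A'\end{pmatrix},\qquad BG=\begin{pmatrix}B_1A_1&0\\B_{21}&B'\end{pmatrix}.$$
Up to constants, $K\le t$ says that $B_1A_1-I$, $A_{12}$, $B_{21}$ and $B'A'$ are all $O(\varepsilon)$. Put
$$P=(A'A'^T+\varepsilon^2I)^{1/2},\qquad w=\varepsilon^{H'}/\det P .$$
The bounded row vectors $y$ with $yA'=O(\varepsilon)$ have volume $\asymp w$. Integrating out all variables other than $A'$ therefore leaves the measure
$$\varepsilon^{r(M+N-r)}\,w^{N'}\,dA' . \tag{20}$$
Up to constants, this is an upper bound on all of $\Theta_t$, and a lower bound near $(A_0,B_0)$.

**Step 2: local cell volume.** Put $e_0=r(M+N)-r^2/2+MH'$. We claim that $v(\cdot,t)\lesssim\varepsilon^{e_0}w^{N-M}$ on $\Theta_t$, and that $v(\cdot,Ct)\gtrsim\varepsilon^{e_0}w^{N-M}$ on the part of $\Theta_t$ near $(A_0,B_0)$.

Work in the basis $G$, and write $(X,Y)$ for a bounded displacement of $(A,B)$. Up to $O(\varepsilon)$, the linear and quadratic parts of the change in $BA$ are
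$$\begin{pmatrix}X_{11}+Y_{11}&X_{12}+Y_{12}A'\\ B'X_{21}+Y_{21}&B'X_{22}+Y_{22}A'\end{pmatrix}\qquad\text{and}\qquad YX. \tag{21}$$

For the lower bound, consider the bounded symmetric convex set defined by
$$\|X_{11}\|\le\sqrt\varepsilon,\quad \|X_{11}+Y_{11}\|,\|X_{12}\|,\|Y_{21}\|\le\varepsilon,\quad \|P^{-1}X_{2i}\|\le1,\quad\|Y_{i2}P\|\le\varepsilon\quad(i=1,2).$$
Since $P^{-1}A'=O(1)$ and $B'P=O(\varepsilon)$, both expressions in (21) are $O(\varepsilon)$ on it. Its volume is $\asymp\varepsilon^{e_0}w^{N-M}$. A small fixed multiple of its largest inscribed ellipsoid gives the required cell.

For the upper bound, suppose a simplex with vertex $(A,B)$ lies in $\Theta_t$. By equivalence of norms on quadratic polynomials, there is a centered ellipsoid $\mathcal E$, of bounded diameter and comparable volume, on which both expressions in (21) are $O(\varepsilon)$. We twice use the fact that the volume of a centered ellipsoid is comparable to the volume of its section by a subspace times that of its projection on the orthogonal complement.

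First take the subspace in which only the last $N-M$ rows of $Y$ are nonzero. By (21), the section has volume $\lesssim(\varepsilon^rw)^{N-M}$. The projection satisfies the same conditions as $\mathcal E$, with the last $N-M$ rows of $B'$ deleted. So it remains to treat $N=M$.

The $(1,1)$, $(1,2)$ and $(2,1)$ blocks in (21) form a linear map of rank $r^2+2rM'$, with nonzero singular values $\asymp1$. The projection of $\mathcal E$ orthogonal to its kernel therefore has volume $\lesssim\varepsilon^{r^2+2rM'}$. The kernel has dimension $r^2+2MH'$, with coordinates $X_{11},X_{21},X_{22},Y_{12},Y_{22}$. On it,
$$\mathrm{tr}(YX)_{11}+u\,\mathrm{tr}(YX)_{22}=-\mathrm{tr}X_{11}^2+\mathrm{tr}\big(Y_{12}(I+uA'B')X_{21}\big)+u\,\mathrm{tr}(Y_{22}X_{22}).$$
For a small fixed $u>0$, this quadratic form has determinant bounded away from zero. It is $O(\varepsilon)$ on the section of $\mathcal E$, so that section has volume $\lesssim\varepsilon^{r^2/2+MH'}$. Multiplying the three bounds proves the claim.

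**Step 3: the distribution of $w$.** This computation is the real analogue of one by Zheng and Tse (2003). Let $\sigma_1\ge\dots\ge\sigma_l$ be the singular values of $A'$, where $l=\min(H',M')$. Under Lebesgue measure their density is proportional to
$$\prod_i\sigma_i^{|H'-M'|}\prod_{i<j}(\sigma_i^2-\sigma_j^2)\ \le\ \prod_i\sigma_i^{H'+M'-2i}.$$
The two sides are comparable when successive singular values differ by a factor of at least two.

Split the domain into $O(\log^l(1/\varepsilon))$ regions on which $\max(\sigma_i,\varepsilon)\asymp\varepsilon^{1-z_i}$, with $z_i\in[0,1]$. On such a region, $w\asymp\varepsilon^z$ with $z=\sum z_i$. Its volume is at most a constant times $\varepsilon$ raised to the power
$$\sum_i(H'+M'-2i+1)(1-z_i).$$
For given $z$, this power is least when $z_1,z_2,\dots$ are filled up to one in order. The least value $f(z)$ is the linear interpolation of $(H'-j)(M'-j)$ between integers $j$. The corresponding volume is attained, up to a constant, in any fixed neighborhood of $A'=0$.

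Put
$$e(z)=e_0+(N-M)z,\qquad \chi(z)=r(M+N-r)+N'z+f(z).$$
By (20) and Step 2, the part of $\Theta_t$ where $w\asymp\varepsilon^z$ has volume exponent $\chi(z)$ and cell volume exponent $e(z)$. With $k=\lceil\varepsilon^{-2\gamma}\rceil$ in the definition of $W_k$, we obtain
$$2\Lambda(\gamma)=\min_{0\le z\le l}\max\{e(z)-2\gamma,\ \chi(z)\}.$$

The function $e$ is nondecreasing, and $\chi(j+1)-\chi(j)=2j+1-(H'+M-N)$. So $\chi$ decreases strictly up to $j^*$ and is minimal there, and we may restrict to $z\le j^*$. On this range $e-\chi$ is increasing, with $e(j)-\chi(j)=2\gamma_j$ and $\chi(j)=2\lambda_j$.

The minimum is therefore attained at $z=0$ for $\gamma\le\gamma_0$, at the solution of $e(z)-\chi(z)=2\gamma$ for $\gamma_0\le\gamma\le\gamma_{j^*}$, and at $z=j^*$ for larger $\gamma$. This is the stated function. ∎
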